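# The possible orders of likelihood ratio in binary regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which asymptotic orders between $\log\log n$ and $\log n$ the likelihood ratio test statistic (LRTS) can have in semialgebraic or subanalytic binary regression, when the regressors are bounded away from 0 and 1. If the LRTS is not $O_p(\log\log n)$, then it has an exact order, and this order is a finite product of rational powers of iterated logarithms of the sample size $n$. Conversely, every such product between $\log\log n$ and $\log n$ is the exact order for some semialgebraic model. A model with three parameters already has the order $\sqrt{\log n}$.

## 1 Introduction

The size of the likelihood ratio test statistic (LRTS) under the null hypothesis tells how much a model overfits, and hence how large a critical value or a penalty must be. It is bounded in probability in regular models. It remains bounded for semialgebraic hypotheses inside a regular family (Drton 2009), and for unidentifiable models whose normalized scores form a Donsker class (Liu and Shao 2003).

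In other models the LRTS diverges. The order is $\log\log n$ for change points (Csörgő and Horváth 1997) and for the normal mixture of Hartigan (1985); see Liu and Shao (2004). It is at least $\log n$ for neural networks with two redundant units (Hagiwara et al. 2001, Fukumizu 2003). Fukumizu and Hagiwara (2002) show that $\log n$ is an upper bound in binary regression, if the VC-dimension is finite and the true regressor is bounded away from 0 and 1.

The orders listed by Fukumizu and Hagiwara leave a wide gap between $\log\log n$ and $\log n$. The purpose of this paper is to find what lies in this gap for models given by algebraic formulas. We show that the orders which occur are exactly the products
$$(\log n)^{q_1}(\log\log n)^{q_2}(\log\log\log n)^{q_3}\cdots$$
in this range, with finitely many factors and rational exponents. No identifiability, continuity or compactness is assumed.

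Some related results are known. Chardon et al. (2026) find the worst case of the LRTS in logistic regression, where the design and the true parameter may vary with $n$. Its order is $1$, $\log\log\log n$ or $\log n$, according to the dimension. Jiang and Zhang (2019) give a lower bound $\sqrt{\log n}$ and an upper bound $\log n$ for an infinite-dimensional mixture model. Rational invariants govern the marginal likelihood of compact analytic models (Watanabe 2009), and Onshuus and Quiroz (2015) use o-minimality to bound metric entropy from above. I know of no earlier classification of the orders, and of no fixed finite-dimensional model whose order was shown to be a fractional power of $\log n$.

The upper bound uses chaining with a majorizing measure (Talagrand 2014). The lower bound uses many disjoint windows in the input space, as in Hagiwara et al. (2001) and Fukumizu (2003). There are two difficulties in making them meet. First, chaining gives a sum over scales, in both the Gaussian and the Poisson regimes, while the windows use one scale along one curve of parameters. We show that in a subanalytic model one scale and one curve dominate. Second, the resulting expression is a supremum involving logarithms, so it is not subanalytic. We evaluate it by a perturbation argument for germs of functions.

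Section 2 states the theorem, Section 3 collects probabilistic and geometric lemmas, and Section 4 contains the proof.

## 2 Main theorem

*Subanalytic* always means globally subanalytic, that is, definable in the real field with restricted analytic functions. Semialgebraic functions are subanalytic. Basic facts on o-minimal structures, including definable choice and the finite VC-dimension of definable families, are found in van den Dries (1998).

Let $Q$ be a probability on $[0,1]^k$ with a bounded subanalytic density. Let $\mathcal F=\{p(\cdot\,;\theta)\mid\theta\in\Theta\}$, $\Theta\subset\mathbb R^d$, where $p(x;\theta)$ is subanalytic in $(x,\theta)$, and fix $p_0\in\mathcal F$. The observations $(X_i,Y_i)$ are i.i.d., with $X_i\sim Q$, $Y_i\in\{0,1\}$ and $\mathrm{Prob}(Y_i=1\mid X_i)=p_0(X_i)$. The LRTS is
$$\Lambda_n=\sup_\theta L_n(\theta),\qquad L_n(\theta)=\sum_{i=1}^n\ell_\theta(X_i,Y_i),$$
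where
$$\ell_\theta(x,y)=y\log\frac{p(x;\theta)}{p_0(x)}+(1-y)\log\frac{1-p(x;\theta)}{1-p_0(x)}.$$

We write $a\lesssim b$ if $a\le Cb$ with a constant depending only on the model, and $a\asymp b$ if $a\lesssim b\lesssim a$. Inequalities involving $n$ are meant for large $n$. A *log-monomial* is a function $\prod_{j=1}^m(\log^{(j)}n)^{q_j}$, where $q_j\in\mathbb Q$ and $\log^{(j)}$ is the $j$-fold iterated logarithm. Let $\mathcal M$ be the set of log-monomials $M$ with $\log\log n\lesssim M(n)\lesssim\log n$.

**Theorem 1.** *(i) Suppose that all functions in $\mathcal F$ take values in $[\delta,1-\delta]$ for some $\delta>0$. Then there are $M\in\mathcal M$ and $C>0$ such that*
$$\mathrm{Prob}\big(C^{-1}M(n)\le\Lambda_n+\log\log n\le CM(n)\big)\to1 .$$
*(ii) For every $M\in\mathcal M$ there are $C>0$ and a semialgebraic class $\mathcal F$ with values in $[1/2,3/4]$ such that, for $p_0\equiv1/2$ and uniform $Q$,*
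$$\mathrm{Prob}\big(C^{-1}M(n)\le\Lambda_n\le CM(n)\big)\to1 .$$

Thus $(\log n)^{2/3}$, $\log n/\log\log n$ and $(\log\log n)^{5}$ all occur. The orders $(\log n)^{1/\sqrt2}$ and $\exp\sqrt{\log\log n}$ do not, and the LRTS cannot oscillate between two orders in this range.

A small example shows the mechanism. Let $X$ be uniform on $[0,3]$, and let $\mathcal F$ consist of $p_0\equiv1/2$ and
$$p(x)=\frac12+\frac{t}{s\sqrt{x+t}}1_{[0,1]}(x)+ts\,1_{(1,2]}(x)+\sqrt t\,1_{(u,u+t]}(x),\tag{1}$$
where $0<t\le1/16$, $1\le s\le t^{-1/2}$ and $2\le u\le3-t$. The moving bump alone would give the order $\log n$. However, it carries only the fraction $1/W$ of $\|p-p_0\|_2^2$, where $W=1+s^2+s^{-2}\log(1+1/t)$. The minimum of $W$ over $s$ has the order $\sqrt{\log(1/t)}$, and we will see that the LRTS has the exact order $\sqrt{\log n}$.

The theorem does not classify the orders below $\log\log n$. Note also that the whole class is assumed to be bounded away from 0 and 1, while Fukumizu and Hagiwara (2002) need this only for $p_0$.

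## 3 Preliminary lemmas

We assume the condition of Theorem 1-(i), and take $\Theta=\mathbb R^d$ by assigning $p_0$ to the other parameters. Put
$$h_\theta=p(\cdot\,;\theta)-p_0,\qquad T_n(\theta)=n\int h_\theta^2\,dQ,\qquad \nu_n\phi=\sum_{i=1}^n\{\phi(X_i,Y_i)-\mathbb E\phi\},$$
and $\lg y=\log(e+y)$. We have the elementary inequalities
$$|\ell_\theta-\ell_{\theta'}|\le|h_\theta-h_{\theta'}|/\delta,\qquad|\ell_\theta|\ge|h_\theta|,\qquad-Ch_\theta^2\le\mathbb E[\ell_\theta\mid X]\le-2h_\theta^2 .\tag2$$

Let $\psi(s)=e^s-1-s$. For real $n,H\ge1$ and a function $f$ on a probability space, define the Orlicz norm
$$\|f\|_{n,H}=\inf\Big\{u>0\ \Big|\ n\int\psi(H|f|/u)\le H\Big\}.$$
It measures deviations of probability $e^{-H}$, in the spirit of Latała (1997). The measure is $Q$ unless stated otherwise.

**Lemma 2.** *Let $|f|\le1$ and $v=\int f^2$, and let $m(a)$ be the measure of $\{|f|\ge a\}$.*

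*(i) For $K\ge1$, $\|f\|_{n,H}\le\|f\|_{n,KH}\le K\|f\|_{n,H}$ and $\|f\|_{Kn,H}\le\sqrt K\|f\|_{n,H}$.*

*(ii) If $0<u\le\|f\|_{n,H}$, then either $n\int_{|f|\le u/H}f^2\ge u^2/(2H)$, or $n\,m(su/H)\ge He^{-2s}/4$ for some integer $s\ge1$.*

*(iii) With universal constants,*
$$\|f\|_{n,H}\asymp\sqrt{nvH}+\sup_{0<a\le1}\frac{aH}{\lg\big(H/(n\,m(a))\big)}\ \le\ \sqrt{nvH}+H\sup|f| .\tag3$$
*The fraction is zero if $m(a)=0$, and $a$ may be restricted to powers of $2$.*

*(iv) If $|\phi(x,y)|\le|f(x)|$ and $z>0$, then $\mathrm{Prob}(|\nu_n\phi|>(1+z)\|f\|_{n,H})\le2e^{-zH}$.*

*Proof.* (i) follows from $\psi(s/K)\le\psi(s)/K^2$. If both alternatives in (ii) fail, then, since $\psi(s)\le s^2$ on $[0,1]$,
$$n\int\psi(H|f|/u)<H/2+\sum_{s\ge1}e^{s+1}He^{-2s}/4<H,$$
which is a contradiction.

For (iii), take $u=\|f\|_{n,H}$. The lower bound follows from $\psi(s)\ge s^2/2$ and $n\,m(a)\psi(Ha/u)\le H$. The upper bound follows from (ii), with $a$ a power of 2 in $(su/2H,su/H]$. Finally, $\mathbb E\exp(\pm H\nu_n\phi/u)\le e^H$ gives (iv). $\square$

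By convexity of $\psi$, we also have
$$|f|\le1,\quad\|f\|_1\le n^{-10}\quad\Longrightarrow\quad\|f\|_{n,\log n}\le1.\tag4$$

**Lemma 3.** *Fix a measurable $B\subset[0,1]^k$. With probability tending to one, for all $\theta,\theta'$,*
$$|\nu_n((\ell_\theta-\ell_{\theta'})1_B)|\lesssim\|(h_\theta-h_{\theta'})1_B\|_{n,\log n}+1 .$$
*In particular, with probability tending to one, $L_n(\theta)<0$ whenever $T_n(\theta)>(\log n)^2$.*

*Proof.* The class $\{h_\theta\}$ has an $n^{-10}$-net in $L^1(Q)$ with at most $n^C$ elements (van der Vaart and Wellner 1996, Theorem 2.6.7). Lemma 2-(iv) gives the bound for all pairs in the net. By (4), it remains to bound $\sum_i|f(X_i)|$ by a constant, uniformly over the differences $f=h_\theta-h_{\theta'}$ with $\|f\|_1\le n^{-10}$.

The sets $\{|f|>1/n\}$ have measure at most $n^{-9}$ and form a class of finite VC-dimension $V$. Draw $n^2$ further inputs. If one of the sets contains at least $K$ original inputs, then with conditional probability at least $1/2$ it contains no new one. By Sauer's lemma and a random permutation of all inputs, such a set exists with probability at most $2(n^2+n+1)^Vn^{-K}$. This tends to zero for $K>2V$.

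The last assertion follows from (2) and (3). $\square$

**Lemma 4.** *For each $\kappa>0$ there are $c_1,K_1>0$ with the following property. Suppose that for each $n$ we have $H\ge1$, parameters $\theta_1,\dots,\theta_N$ with $N\ge e^{\kappa H}$, and disjoint sets $E_1,\dots,E_N$ such that*
$$\|h_{\theta_i}1_{E_i}\|_{n,H}\ge u,\qquad T_n(\theta_i)\le u/K_1,$$
*where $u=u_n\to\infty$. Then $\mathrm{Prob}(\Lambda_n\ge c_1u)\to1$.*

*Proof.* By (3), $H\gtrsim u$. Extend the sample to an infinite sequence, and let $n'$ be an independent Poisson variable with mean $n/2$. The first $n'$ observations form a Poisson process $\Pi$.

Fix $0<\varepsilon\le1/8$. We choose $A_i\subset E_i$ so that the sum $S_i$ of $\ell_{\theta_i}1_{A_i}$ over $\Pi$ satisfies
$$\mathrm{Prob}(S_i\ge c\varepsilon u)\ge e^{-C\varepsilon H},\tag5$$
where $c,C$ depend only on $\delta$, provided $K_1$ is large in terms of $\varepsilon$. Apply Lemma 2-(ii) to $h_{\theta_i}1_{E_i}$.

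In the first alternative, take $A_i=E_i\cap\{|h_{\theta_i}|\le u/H\}$. Then $S_i-\mathbb ES_i$ is a sum of $m=\lceil\varepsilon H\rceil$ i.i.d. centered compound Poisson variables. Each has variance $\sigma^2\ge u^2/(4H^2)$ and jumps at most $u/(\delta H)$, so its fourth moment is at most $C\sigma^4$. Hence each exceeds $c\sigma$ with probability at least $c$. Since $\mathbb ES_i\ge-Cu/K_1$, we obtain (5).

In the second alternative, $s\le H/u$, so that $\varepsilon H/s\to\infty$. As $Q$ has no atoms, we can take $A_i\subset E_i\cap\{|h_{\theta_i}|\ge su/H\}$ with $nQ(A_i)/2=\mu:=\varepsilon He^{-2s}$. Put $m=\lceil\varepsilon H/s\rceil$. With probability at least $e^{-\mu}(\delta\mu/m)^m\ge e^{-C\varepsilon H}$, exactly $m$ points of $\Pi$ fall in $A_i$, all with the label that makes $\ell_{\theta_i}$ positive. Then $S_i\ge\varepsilon u$, and (5) holds again.

Now fix $\varepsilon$ with $C\varepsilon<\kappa$, and put $2c_1=c\varepsilon$. The events $B_i=\{S_i\ge2c_1u\}$ are independent, and $\sum_i\mathrm{Prob}(B_i)\to\infty$. Given $K$, discard some of them so that this sum lies in $[K,K+1]$.

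If $n'\le n$, then $L_n(\theta_i)-S_i$ consists of the sum over $\Pi$ outside $A_i$ and the sum over the observations $n'+1,\dots,n$. The first sum is independent of $B_i$, and has mean at least $-Cu/K_1$ and variance at most $Cu$. The second satisfies the same bounds given $\Pi$. For large $K_1$, Chebyshev's inequality yields
$$\mathrm{Prob}(\Lambda_n<c_1u)\le e^{-K}+C(K+1)/u+\mathrm{Prob}(n'>n).$$
Let $n\to\infty$ and then $K\to\infty$. $\square$

The remaining lemmas rest on the preparation theorem of Parusiński (1994) and Lion and Rolin (1997); see Cluckers and Miller (2011, Theorem 2.4). Given finitely many subanalytic functions $b_j(w,t)$ with $t\in\mathbb R$, their domain has a finite partition into subanalytic *graphs* $\{t=c(w)\}$ and *bands*
$$\{t=c(w)\pm s\mid\alpha(w)<s<\omega(w)\},\qquad0\le\alpha<\omega\le\infty,$$
over subanalytic bases, with one choice of sign for each band. On a band, $b_j$ is analytic and of constant sign in $t$, and
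$$|b_j(w,t)|\asymp a_j(w)s^{q_j},\qquad a_j\ge0\text{ subanalytic},\quad q_j\in\mathbb Q.\tag6$$
The function $c$ is called the center. We may assume that $a_j$, $\alpha$ and $1/\omega$ are each positive or identically zero on the base.

For nonnegative vectors, $b\approx_Kb'$ means $K^{-1}b_j\le b_j'\le Kb_j$ for all $j$. Lebesgue measure is denoted by $|\cdot|$.

**Lemma 5.** *(i) For a finite list of subanalytic functions $b(w,t)$, there are finitely many subanalytic $c_i(w)$ such that, if $\rho=\min_i|t-c_i(w)|>0$ and $|t'-t|\le\rho/2$, each $b$ satisfies*
$$|b(w,t')|\asymp|b(w,t)|,\qquad|b(w,t')-b(w,t)|\lesssim|b(w,t)|\,|t'-t|/\rho .$$

*(ii) For a nonnegative subanalytic vector $b(w,x)$, $x\in\mathbb R^k$, there is a nonnegative subanalytic vector $\beta(w)$ with the following property. For each $K$ there is $K'$ such that, whenever $\beta(w)\approx_K\beta(w')$, some Borel bijection $\tau$ of $\mathbb R^k$ satisfies $b(w',\tau x)\approx_{K'}b(w,x)$ for all $x$ and $|\tau A|\approx_{K'}|A|$ for all Borel $A$.*

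*(iii) For a subanalytic $\phi(w,x)\ge0$, $x\in[0,1]^k$, there are $c>0$ and finitely many subanalytic $\alpha_l(w)>0$ such that, for all $w$ and $R\ge2$,*
$$\Big|\Big\{x\ \Big|\ \phi(w,x)\notin\{0\}\cup\bigcup_l[\alpha_l/R,\,R\alpha_l]\Big\}\Big|\lesssim R^{-c}.$$

*Proof.* (i) Prepare $b$ and $\partial_tb$, setting the latter to zero where it is undefined. Let the $c_i$ be all centers, graphs and finite ends of bands. On $[t-\rho/2,t+\rho/2]$, both functions have constant sign and vary by bounded factors. Integrating the derivative gives $\rho|\partial_tb|\lesssim|b|$.

(ii) For $k=1$, prepare $b$. Let $\beta$ list the indicators of the bases, the values of $b$ on the graphs, and the functions $a_j$, $\alpha$ and (if finite) $\omega-\alpha$ of the bands, all extended by zero. The same cells then lie over $w$ and $w'$. Map each graph to itself. Map each band by the increasing affine map in $s$, which we take to be a translation if $\omega=\infty$. This changes $s$ and lengths by bounded factors.

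For $k>1$, apply this to $x_k$. Then apply the induction hypothesis to the resulting $\beta(w,x_1,\dots,x_{k-1})$, and use Fubini's theorem.

(iii) The case $k=0$ is trivial. Prepare $\phi$ in $x_k$. In a band, the part $s<\omega/R'$ has length at most $(\omega-\alpha)/R'\le1/R'$. Elsewhere, $\phi$ is within a factor $CR'^{|q|}$ of $a\omega^q$. Take for $R'$ a small power of $R$, and apply the induction hypothesis to $a\omega^q$ with $\sqrt R$. $\square$

Integrals of subanalytic functions are polynomials in subanalytic functions and their logarithms (Comte et al. 2000, Cluckers and Miller 2011). We need a version without cancellation.

**Lemma 6.** *If $f\ge0$ is subanalytic and $\int f(w,x)\,dx$ is finite for all $w$, then this integral is comparable, uniformly in $w$, to a finite sum of products $A(w)\prod_i\lg B_i(w)$ with subanalytic $A,B_i\ge0$.*

*Proof.* By induction, it suffices to integrate such a product in one variable. After preparation, we have to estimate
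$$a\int_\alpha^\omega s^q\prod_i\lg(b_is^{q_i})\,ds .$$
Bands on which this diverges can be omitted, since for each $w$ they lie over a null set of the remaining variables. By subdividing, assume that each $b_is^{q_i}$ stays on one side of 1, and that either $\omega\le2\alpha$ or $\omega>2\alpha$ throughout. In the former case the integral is comparable to $\omega-\alpha$ times the integrand at $\omega$.

Let $\omega>2\alpha$. If $q>-1$, the inequality $\lg(yz)\le2\lg y\lg z$ shows that the integral is comparable to $a\omega^{q+1}\prod\lg(b_i\omega^{q_i})$. If $q<-1$, the same holds with $\alpha$ in place of $\omega$.

If $q=-1$, each factor $\lg(b_is^{q_i})$ is comparable to a positive affine function of $\log s$. Such a function is at least a third of its maximum on the middle third of the interval. The integral is therefore comparable to $a\lg(\omega/\alpha)\prod\lg\max(b_i\alpha^{q_i},b_i\omega^{q_i})$. $\square$

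A *term* is a function of positive variables built from the variables and positive constants by sums, products, rational powers and $\lg$. Maxima and minima of terms are comparable to terms. The first step of the next proof is a form of the polyhedrality of logarithmic limit sets (Alessandrini 2013). The second is inspired by the contraction groups of Kuhlmann (1994).

**Lemma 7.** *Let $b:S\to(0,\infty)^m$ be subanalytic, $S\ne\emptyset$, and let $\Phi$ be a term. If $\sup_{w\in S}\Phi(n,b(w))$ is finite for large real $n$, then it is comparable to $n^q$ times a log-monomial, with $q\in\mathbb Q$.*

*Proof.* First, $\log b(S)$ is at finite Hausdorff distance from a finite union $\mathcal P$ of rational polyhedral cones. To see this, prepare $b$ in the last variable and use induction on the number of variables. Graphs are immediate. For a band, apply the induction hypothesis to $(a_j,\alpha,\omega)$, omitting $\alpha=0$ and $\omega=\infty$. The inequality $\log\alpha\le\log\omega$ holds on the resulting cones by homogeneity. Adjoin a coordinate $\log s$ between these two, and take the linear image $(\log a_j+q_j\log s)_j$.

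Up to a bounded error, $\log\Phi(n,e^u)$ equals an expression $\phi(\log n,u)$ built from rational linear combinations, maxima, and $\lambda(z)=\log\max(z,1)$. Since $\phi$ is Lipschitz, we may maximize over $u\in\mathcal P$. The real exponential field is o-minimal (Wilkie 1996). So there is a curve $u(n)$, definable in it and eventually in one cone, that attains the supremum to within 1.

Let $\Gamma$ be the ordered $\mathbb Q$-vector space of definable germs at infinity, modulo bounded germs. For nonzero elements write $v\prec v'$ if $v/v'\to0$, and $v\preceq v'$ if $v/v'$ is bounded. The *class* of $v$ is its equivalence class under $\asymp$. A finite-dimensional subspace has finitely many classes. The element $\log|v|\in\Gamma$ depends only on the class of $v$, and $\log|v|\prec v$. Every positive element lies between an iterated logarithm and an iterated exponential, by the exponential boundedness of definable functions and their inverses (van den Dries and Miller 1994).

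Put $l_j=\log^{(j)}n$ and $\gamma=\phi(l_1,u)$. Let $V_0\subset\Gamma$ be spanned by $l_1$, the coordinates of $u$, and the values of all subexpressions of $\phi$. Choose $J$ with $l_J\prec v$ for all nonzero $v\in V_0$. It suffices to show that $\gamma$ lies in the span $\mathcal L$ of $l_1,\dots,l_J$. Suppose that it does not.

Choose $\gamma'\in\gamma+\mathcal L$ of least class. Then $\gamma',l_1,\dots,l_J$ are *separated*: every nontrivial rational combination has the class of its largest summand. Put $\tau=\max(|\gamma'|,l_J)$. Enlarge $V_0+\mathcal L$ to a finite-dimensional space $V$ such that $\log|v|\in V$ whenever $v\in V$ and $v\succeq\tau$. This is done by adjoining logarithms repeatedly. The classes added in round $i$ are at most the $i$-fold logarithm of the largest class, so the process stops. Extend $\gamma',l_1,\dots,l_J$ to a separated basis of $V$, again by choosing elements of least class in cosets. Take a positive $\epsilon\in\Gamma$ with $\epsilon\prec v$ for all nonzero $v\in V$.

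Define a linear map $\sigma:V\to\Gamma$ on the basis elements $f$, in increasing order of class:

- If $f\preceq\tau$, put $\sigma f=f$, except that $\sigma\gamma'=\gamma'+\epsilon$.
- If $f\succ\tau$, put $\sigma f=f\exp\{\sigma(\log|f|)-\log|f|\}$. Use one representative of the exponent for each class, namely $0$ if the exponent vanishes in $\Gamma$.

We claim that $\sigma$ preserves signs and the order of classes. Basis elements of one class are asymptotically multiplied by a common positive factor, which is 1 up to the class of $\tau$. So it suffices to show $\sigma f\prec\sigma f'$ for basis elements $\tau\preceq f\prec f'$, assuming the claim below the class of $f'$. By construction,
$$\log|\sigma f'|-\log|\sigma f|=\sigma(\log|f'|-\log|f|)+r\epsilon$$
for some $r\in\mathbb Q$. The first summand is positive and $\succ\epsilon$ by the induction hypothesis. This proves the claim.

Descending induction from $j=J$ gives $\sigma l_j=l_j$. Also, $\sigma$ commutes with maxima, and with each occurrence $\lambda(v)$ in $\phi$. This is clear if $v\le0$, and holds by construction if $v>0$ and $v\succ\tau$. If $0<v\preceq\tau$, then $\tau=|\gamma'|$ and $\log v\prec\gamma'$, so $\sigma$ fixes $\log v$, while $\sigma v\asymp v$.

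Hence $\phi(l_1,\sigma u)=\sigma\gamma=\gamma+\epsilon$ in $\Gamma$. The curve $\sigma u$ satisfies the inequalities of the cone up to bounded errors, so it stays at bounded distance from the cone (Hoffman 1952). Since $\epsilon\to\infty$, this contradicts the choice of $u$. $\square$

## 4 Proof of the main theorem

There are four parts. We define the order in I), prove the lower and upper bounds of assertion (i) in II) and III), and prove assertion (ii) in IV).

**I).** We construct subanalytic maps $\Xi_i(t_1,\dots,t_i;z)\in\mathbb R^d$ for $i=d,\dots,0$, starting from the identity $\Xi_d$. Here $z$ is a list of $d-i$ *records*, each consisting of a label from a finite set and a real number.

Given $\Xi_i$ with $i\ge1$, write $t=t_i$, $w=(t_1,\dots,t_{i-1},z)$ and $h_t=h_{\Xi_i(w,t)}$. We make the following choices.

1. Apply Lemma 5-(i) to $h_t(x)$, with parameter $(w,x)$. Let $\rho(t,x)$ be the resulting distance function; the dependence on $w$ is suppressed.
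2. Apply Lemma 5-(ii) to $(|h_t(x)|,\rho(t,x),dQ/dx)$, extended by zero outside the cube. This gives $\beta(w,t)$.
3. Apply Lemma 5-(i) to $\beta$. This gives centers $c_j(w)$. Put $D(t)=\min_j|t-c_j(w)|$.
4. For $v\in[0,1]$, enumerate the boundary points of $\{t\mid p(x;\Xi_i(w,t))>v\}$ by finitely many subanalytic functions $\zeta_r(w,x,v)$. Apply Lemma 5-(iii), in the variables $(x,v)$, to every $|\zeta_r-c_j|$. Let $\alpha_l(w)$ list the resulting scales together with the numbers $|c_j-c_{j'}|$, replaced by 1 where they vanish.

Define $\Xi_{i-1}$ by substituting $t=c_j(w)+y\alpha_l(w)$ in $\Xi_i$. The new record is $((j,l),y)$.

A *window* is a tuple $\xi=(i,w,t,\eta)$ with $D(t)>0$ and $0<\eta<1$. We associate with it
$$g_\xi=|h_t|\,1\{\rho(t,\cdot)\le\eta D(t)\},\qquad G_n(\xi)=\|g_\xi\|_{n,H},\qquad T_n(\xi)=n\|h_t\|_2^2,$$
where $H=\min\{\lg(1/\eta),\lg n\}$. Put
$$M(n)=\lg\lg n+\sup_\xi\frac{G_n(\xi)^3}{\{G_n(\xi)+T_n(\xi)\}^2},\tag7$$
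with $0/0=0$. By (3), $G_n^2\lesssim(G_n+T_n)H$, so $M(n)\lesssim\log n$.

The fraction in (7) increases with $G_n$, and changes by a bounded factor when $G_n$ and $T_n$ do. Insert (3) for $G_n$, and apply Lemma 6 to $\int g_\xi^2dQ$, $Q(g_\xi\ge a)$ and $\int h_t^2dQ$. Partition the set of pairs $(\xi,a)$ according to which of the resulting subanalytic functions vanish. On each part where the fraction is nonzero, we obtain a supremum of the form in Lemma 7. Since $\log\log n\lesssim M(n)\lesssim\log n$, it follows that $M$ is comparable to an element of $\mathcal M$. In particular,
$$M(Kn)\asymp M(n)\quad\text{for }n\ge n_0(K),\text{ with constants independent of }K>0.\tag8$$

**II).** We prove the lower bound. Since $\Lambda_n\ge0$, we may assume $M(n)/\log\log n\to\infty$.

Choose a window $\xi_n$ whose fraction in (7) is at least $M(n)/2$. Then $G_n(\xi_n)\ge M(n)/2$. We claim that
$$T_n(\xi_n)\le K_2G_n(\xi_n)\tag9$$
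for some constant $K_2$. Write $G,T$ for these two quantities, and suppose $T\ge KG$, where $K\ge1$ is fixed. At the sample size $n/K^2$, the number $T$ becomes $T/K^2$, while $G$ remains at least $G/(2K)$ by Lemma 2-(i). Hence
$$M(n/K^2)\ge\frac{KG^3}{32T^2}\ge\frac{K}{64}M(n).$$
By (8), this is impossible for a large $K$ and all large $n$, which proves (9).

Now use the window $\xi=\xi_{Kn}=(i,w,t,\eta)$ at the sample size $n$. Lemma 2-(i), (8) and (9) give
$$G_n(\xi)\gtrsim M(n)/\sqrt K,\qquad T_n(\xi)\le2K_2G_n(\xi)/\sqrt K.\tag{10}$$
By (3), its value of $H$ tends to infinity, so $\eta\to0$.

Let $D=D(t)$ and $I=[t-D/2,t+D/2]$. For $t'\in I$ we have $\beta(w,t')\approx_C\beta(w,t)$. Thus, for a suitable constant $C'$, Lemma 5-(ii) shows that $E_{t'}=\{x\mid\rho(t',x)\le C'\eta D\}$ satisfies
$$\|h_{t'}\|_2\asymp\|h_t\|_2,\qquad\|h_{t'}1_{E_{t'}}\|_{n,H}\gtrsim G_n(\xi).\tag{11}$$
Since $\rho(\cdot,x)$ is the distance to a set of bounded cardinality, each $x$ belongs to $E_{t'}$ for at most a fraction $C\eta$ of $t'\in I$.

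Draw $N=\lfloor\eta^{-1/2}\rfloor$ independent uniform points $t'$ in $I$, and remove from each $E_{t'}$ all the other sets. Given $t'$, let $u'$ be the second norm in (11). The expected fraction of $\int_{E_{t'}}\psi(H|h_{t'}|/u')\,dQ$ that is removed is at most $CN\eta\le1/4$. So, with probability at least $1/2$, half of the integral remains, and then the norm remains at least $u'/2$.

Some outcome therefore gives at least $N/2\ge e^{H/3}$ disjoint sets satisfying (11). For a large fixed $K$, (10) and Lemma 4 yield $\mathrm{Prob}(\Lambda_n\ge cM(n))\to1$.

**III).** We prove the upper bound. By Lemma 3, it suffices to consider $\theta$ with $T:=T_n(\theta)\le(\log n)^2$.

*A random perturbation.* Given $\theta=(t_1,\dots,t_d)$, $0<\eta<1$ and $R\ge4$, we replace $t_d,\dots,t_1$ in turn by records. Consider stage $i$, in the notation of I), and let $c_j$ be the center nearest to $t$. Ties are always broken by index. If $t=c_j$, we leave $t$ unchanged and record $((j,1),0)$.

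Otherwise $t=c_j\pm D(t)$. Put $\mathcal A=\bigcup_l[\alpha_l/R,R\alpha_l]$, and let $D^*$ be a point of $\mathcal A$ nearest to $D(t)$, say $D^*\in[\alpha_l/R,R\alpha_l]$. With $U_i$ independent and uniform on $[-1,1]$, set
$$t^*=c_j\pm D^*,\qquad\tilde t=t^*+\eta^2D^*U_i/16,$$
and record $((j,l),(\tilde t-c_j)/\alpha_l)$.

After $d$ stages we obtain $\tilde\theta=\Xi_0(z)$, which is subanalytic in $(\theta,\eta,R,U)$. Given the earlier records, each record has density at most $16\eta^{-2}$ with respect to one fixed measure of mass $O(\log R)$. This measure is the product of counting measure on the labels with the sum of a unit mass at $0$ and $dy/|y|$ on $1/(2R)\le|y|\le2R$. Hence there is a probability $\mu_R$, independent of $\theta$ and $\eta$, such that
$$\mathrm{Prob}(\tilde\theta\in B)\le(C\eta^{-2}\log R)^d\mu_R(B)\tag{12}$$
for all Borel sets $B$.

We estimate the change in one stage. Suppose $t\ne t^*$. If a level $v$ separates the values of the regressor at $t$ and $t^*$, some $\zeta_r(w,x,v)$ lies between these two points. Then $|\zeta_r-c_j|$ is nonzero and outside $\bigcup_l[2\alpha_l/R,R\alpha_l/2]$. Integrating over $(x,v)$ gives $\|h_t-h_{t^*}\|_1\lesssim R^{-c}$. We fix $R$ as a power of $n$ so that this distance is at most $n^{-10}$.

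We also have $D(t^*)\ge D^*/2$. Indeed, if $t^*\ne t$, every nonzero $|c_j-c_{j'}|$ is at most $D^*/R$ or at least $RD^*$. It follows that $D(\tilde t)\ge D^*/4$.

If $\rho(t^*,x)>\eta D^*/8$, Lemma 5-(i) applies to the move from $t^*$ to $\tilde t$. Otherwise, $\rho(t^*,x)\le\eta D(t^*)$ and $\rho(\tilde t,x)\le\eta D(\tilde t)$. Therefore
$$|h_{\tilde t}-h_{t^*}|\le C\eta|h_{t^*}|+g_{(i,w,t^*,\eta)}+g_{(i,w,\tilde t,\eta)}.\tag{13}$$
As in (11), $\|h_{\tilde t}\|_2\asymp\|h_{t^*}\|_2$. So all intermediate parameters have $T_n\lesssim T+1$.

Let $K_0$ be a large constant. Put $H_j=2^jK_0\log\log n$ and $\eta_j=e^{-H_j}$ for $0\le j\le J$, where $\log n\le H_J<2\log n$. Define
$$\Delta_\eta(U,x)=|h_\theta(x)-h_{\tilde\theta}(x)|,\qquad u_j(\theta)=\|\Delta_{\eta_j}\|_{n,H_j},$$
where the norm refers to the joint law of $(U,X)$. By (7), every window satisfies $G_n\le\varepsilon T_n+(1+1/\varepsilon)^2M(n)$ for every $\varepsilon>0$. We sum (13) over the stages, use (3) for its first summand, and use (4) for the moves from $t$ to $t^*$. The resulting bound is uniform in $U$. Thus, for every $\varepsilon>0$ and large $n$,
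$$\max_ju_j(\theta)\le\varepsilon T+C_\varepsilon M(n).\tag{14}$$

*One scale dominates.* We next show, uniformly in $\theta$,
$$\sum_{j=0}^Ju_j(\theta)\lesssim\max_ju_j(\theta)+\log\log n.\tag{15}$$
Use (3) with dyadic $a$. Values $a<1/\log n$ contribute at most 2 for each $j$, and $J\lesssim\log\log n$, so we may ignore them. Apply Lemma 6 to $\int\Delta_\eta^2$ and to the measure of $\{\Delta_\eta\ge a\}$, as functions of $(\theta,R,a,\eta)$. A finite sum is comparable to its largest summand, so we may treat one product $P(a,\eta)=A\prod\lg B_i$ at a time.

We claim that $\{0,\dots,J\}$ splits into a bounded number of blocks of consecutive indices, the same for all these $a$, on each of which
$$P(a,\eta_j)\asymp A'e^{-qH_j}H_j^\kappa.\tag{16}$$
Here $A'\ge0$, $q$ and $\kappa$ do not depend on $j$ within the block, and $(q,\kappa)$ belongs to a fixed finite set with $\kappa\ge0$.

To prove this, prepare $A$ and the $B_i$ in $\eta$. There are finitely many positive subanalytic $z_l(\theta,R,a)$ such that these functions are comparable to monomials in $\eta$ on each interval missing $\bigcup_l[z_l/2,2z_l]$. Include among the $z_l$ the points where the nonconstant monomials of the $B_i$ equal 1. Each $\lg B_i$ is then comparable to a constant or to $1+\{q'\log(\eta/z_l)\}_+$.

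Call $j$ *exceptional* for $a$ if $H_j/4\le|\log z_l|\le4H_j$ for some $l$. On a run of nonexceptional indices, each $l$ satisfies $|\log z_l|<H_j/4$ throughout or $|\log z_l|>4H_j$ throughout. This gives (16) on the run.

By Lemma 5-(i) in the variable $a$, the number $\log z_l$ changes by $O(1)$ from $a$ to $a/2$, except for boundedly many dyadic $a$. So the values of $a$ fall into boundedly many groups, on each of which $\log z_l$ varies by at most $C\log\log n\le H_0/8$. Hence only boundedly many $j$ are exceptional for some $a$. Making each of them a block by itself proves the claim.

Consider a block $[j_1,j_2]$. For the first summand of (3), eq. (16) makes $\sqrt{nPH_j}$ comparable to a sequence that grows at least geometrically if $q\le0$, and decays at least geometrically if $q>0$. Its sum is thus bounded by a constant times its maximum.

For the second summand, put $F_j(a)=aH_j/\lg\{H_j/(nP(a,\eta_j))\}$. If $q\le0$, then $P(a,\eta_j)\lesssim P(a,\eta_{j_2})$, so
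$$F_j(a)\lesssim(1+j_2-j)2^{j-j_2}u_{j_2}(\theta).$$
If $q>0$, use $nP(a,\eta_{j_1})\lesssim(T+1)/a^2\lesssim(\log n)^4$. For large $K_0$ and $j>j_1$, eq. (16) gives $nP(a,\eta_j)\le e^{-qH_j/4}$, and hence $F_j(a)\lesssim1$. Taking the supremum over $a$ and summing over $j$ proves (15).

*Chaining.* Put $r_j=u_j+1$ and
$$B_j(\theta)=\{\theta'\mid\|h_{\theta'}-h_\theta\|_{n,H_j}\le2r_j(\theta)\}.$$
By Markov's inequality and convexity of $\psi$, the perturbation with $\eta=\eta_j$ lies in $B_j(\theta)$ with probability at least $1/2$. By (12), $\mu_R(B_j(\theta))\ge e^{-CH_j}$.

Select disjoint balls $B_j(\theta)$ successively, each with radius at most twice the infimum of the radii still available. This stops after at most $e^{CH_j}$ steps. Every $B_j(\theta)$ meets a selected ball. The center $\pi_j$ of the first such ball satisfies $\|h_\theta-h_{\pi_j}\|_{n,H_j}\le6r_j(\theta)$. Write
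$$\ell_\theta=\ell_{\pi_0}+\sum_{j=1}^J(\ell_{\pi_j}-\ell_{\pi_{j-1}})+(\ell_\theta-\ell_{\pi_J}).$$
Apply Lemma 2-(iv), with $H=H_j$ and a large constant $z$, to all possible summands of level $j$. Apply Lemma 3 to the last summand. With probability tending to one, simultaneously for all $\theta$ under consideration,
$$\nu_n\ell_\theta\lesssim\|h_\theta\|_{n,H_0}+\sum_jr_j(\theta).$$
By (3), (14) and (15), with $\varepsilon$ small, this gives $\nu_n\ell_\theta\le T+CM(n)$. Since $L_n(\theta)\le\nu_n\ell_\theta-2T$, assertion (i) follows.

**IV).** Let $M\in\mathcal M$, and write $M(n)=\log n/\Omega(n)$ with $\Omega(n)=\prod_{j=1}^m(\log^{(j)}n)^{e_j}\gtrsim1$. We use the parameters
$$s_1\ge16,\qquad s_2,\dots,s_m,z\in[1,s_1],\qquad u\in[0,1-1/s_1].$$
Put $\lambda_j=\log(1+s_j)$. Choose an integer $b\ge2$ with all $be_j\in\mathbb Z$, and define
$$F=\prod_{j=2}^m\Big(\frac{s_j}{\lambda_{j-1}}+\frac{\lambda_{j-1}}{s_j}\Big),\qquad P=F\prod_{j=1}^m\lambda_j^{e_j},\qquad W=1+z+P^bz^{1-b}.$$
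For large $s_1$, we have
$$\inf_{s_2,\dots,s_m,z}W\asymp\Omega(s_1).\tag{17}$$
Indeed, the choice $s_j=\lambda_{j-1}$, $z=\max(1,P)$ gives the upper bound. Let $\lambda_j^*$ be the values of $\lambda_j$ for this choice. For any other choice, induction on $j$ gives $|\lambda_j-\lambda_j^*|\le\log F$. As $\lambda_j,\lambda_j^*\ge\log2$, we obtain $W\ge P\gtrsim\Omega(s_1)F/(\lg F)^C\gtrsim\Omega(s_1)$.

The logarithms are now produced by integration. For a large integer $\kappa$, expand
$$(\lambda_1\cdots\lambda_m)^\kappa W=\sum_{i=0}^IA_i\prod_j\lambda_j^{\kappa_{ij}}.$$
Here the $\kappa_{ij}$ are nonnegative integers, and each $A_i$ is a positive multiple of a Laurent monomial in $(s_1,\dots,s_m,z)$. The summand $i=0$ comes from the summand 1 of $W$.

Let $\chi_i(x')$ be a product of factors $(x'_r+1/s_j)^{-1/2}$ in distinct coordinates $x'_r\in[0,1]$, with $\kappa_{ij}$ factors for each $j$. Then $\int\chi_i^2dx'=\prod_j\lambda_j^{\kappa_{ij}}$. Write $x=(x_0,x_1,x')$, and divide the cube into equal slabs $B_0,\dots,B_I$ according to $x_0$. Define
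$$h_\theta(x)=s_1^{-K}\Big\{\sqrt{s_1}\,1_{[u,u+1/s_1]}(x_1)\,\chi_0(x')1_{B_0}(x)+\sum_{i=1}^I\sqrt{A_i}\,\chi_i(x')1_{B_i}(x)\Big\},$$
where the integer $K$ is so large that $h_\theta\le s_1^{-1/2}$. The class consisting of $1/2$ and the functions $1/2+h_\theta$ is semialgebraic. It satisfies
$$T:=T_n(\theta)=\frac{ns_1^{-2K}(\lambda_1\cdots\lambda_m)^\kappa W}{I+1},\qquad n\int_{B_0}h_\theta^2\,dx=\frac TW.$$

For the upper bound, Lemma 3 lets us assume $T\le(\log n)^2$, which forces $s_1\ge n^c$. We may also assume $s_1\le n^2$, since otherwise $L_n(\theta)\lesssim1$. Then $W\gtrsim\Omega(n)$ by (17), and Lemma 3 with (3) gives
$$|\nu_n(\ell_\theta1_{B_0})|\lesssim\sqrt{TM(n)}+1.$$
Outside $B_0$, the parameter $u$ plays no role, and we set it to zero. Round $s_1$ up, and $s_2,\dots,s_m,z$ down, to powers of $1+(\log n)^{-2}$. This leaves at most $(\log n)^C$ parameters, and changes $h_\theta$ outside $B_0$ by at most $C(\log n)^{-2}h_\theta$. Lemma 3 bounds the effect of rounding by a constant. Lemma 2-(iv) with $H=\log\log n$ then gives
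$$|\nu_n(\ell_\theta1_{B_0^c})|\lesssim\sqrt{T\log\log n}+\log\log n.$$
Both bounds hold uniformly, with probability tending to one. Hence
$$L_n(\theta)\le C\sqrt{TM(n)}+CM(n)-2T\lesssim M(n).$$

For the lower bound, choose $s_2,\dots,s_m,z$ as in the proof of (17). By continuity, we can then choose $s_1$ so that $T=\varepsilon M(n)$. We have $\log s_1\sim(\log n)/2K$ and $W\asymp\Omega(n)$. Varying $u$ gives $\lfloor s_1\rfloor$ disjoint bumps in $B_0$. By (3), each has $\|\cdot\|_{n,\log n}$-norm at least
$$c\sqrt{T\log n/W}\gtrsim\sqrt\varepsilon\,M(n).$$
For small $\varepsilon$, Lemma 4 applies and proves assertion (ii).

The last two paragraphs apply equally to the model (1), with $s_1=1/t$, $K=1$, $B_0=(2,3]$, and $s$ in place of $s_2,\dots,s_m,z$. There $\Omega(n)=\sqrt{\log n}$, so its LRTS has the exact order $\sqrt{\log n}$. $\square$
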